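# Minimax accuracy of distributed convex optimization disturbed by an additive second-order stationary process

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how accurately a network can minimize a smooth strongly convex cost in $T$ steps when its gradients are disturbed by additive stationary noise of known spectrum. The worst case is taken over costs, dimensions and noise laws. The answer is expressed by the Christoffel function of the spectrum, evaluated at the point $1$ and on a circle inside the unit disc whose radius depends on the condition number $\kappa$. The lower bound holds for every spectrum and every randomized algorithm. A distributed algorithm attains it over any strongly connected digraph without a limit on message amplitudes, provided that the noise covariance is nonsingular and $T$ exceeds a communication threshold. The two bounds agree up to constants and a rescaling of time that is polylogarithmic in $T$, $\kappa$ and the dynamic range. For power-law spectra they agree up to constants for large $T$. Under white or long-memory noise, optimization is then as easy as estimating a mean, whereas under differenced noise it is harder by a factor of order $\kappa$.

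**Keywords** distributed optimization, stationary process, minimax error, Christoffel function, oracle complexity

## 1 Introduction

In the distributed optimization problem (DOP), $n$ agents cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where only agent $i$ can evaluate the gradient of $f_i$. These evaluations are noisy in practice. Wang et al. [1] argued that a second-order stationary process describes such noise better than the white noise used in [2]. They bounded the second moment of the error of one algorithm by the noise power, and tuned two gains by grid search to make this error small. Behind that search lies a more basic question: given the spectrum of the noise, what is the smallest error that *any* algorithm can guarantee?

Optimal rates are known for independent noise [3] and for noise-free networks [4]. Results for dependent noise usually rely on mixing, Markov or forgetting conditions [5–7], none of which follows from a spectrum. The closest work is that of Chandak et al. [8]. They assume only that the autocovariance decays as $h^{-\delta}$, $0<\delta<1$, and prove the upper bound $O(T^{-\delta})$ for stochastic approximation. Gradient descent under linearly correlated noise is analyzed in [9]. For estimating a mean, the best linear unbiased estimator is classical, and its variance is the Christoffel function $\lambda_T(1)$ [10, 11]. We are not aware of a counterpart for optimization.

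We show that the counterpart is

$$\Phi(T)=\lambda_T(1)+\frac1{\sqrt\kappa}\ \min_{|z|=\exp(-\sqrt\kappa/T)}\lambda_T(z).\tag{2}$$

The first term is the price of measuring one gradient. The second is the price of making $\sqrt\kappa$ successive measurements, each at the quietest available frequency. The contributions are as follows.

First, for $T\geqslant\sqrt\kappa$, no algorithm has worst-case mean-square error below a constant times $\min\{R^2,\Phi(200T)/\mu^2\}$, where $\mu$ is the strong convexity constant and $R$ bounds the initial error (Theorem 1). The hard noise is strictly stationary and does not depend on the costs.

Second, a distributed algorithm has error $O(\Phi(\tau)/\mu^2)$, where $\tau$ is $T$ divided by the cube of a logarithm (Theorem 2). This requires a nonsingular covariance and $\tau\geqslant\Delta\sqrt\kappa$, where $\Delta$ is the diameter of the digraph.

Third, a bound without logarithms holds for every spectrum (Theorem 3). It extends the optimal accelerated rate of [3] to additive noise that is merely uncorrelated.

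Finally, for power-law spectra we obtain the exact order of the error for large $T$, for both strongly convex and convex costs (Section 4).

The model is in discrete time, and the noise does not depend on the query points. The nonlinear plant dynamics of [1] are not considered. The second term of the lower bound is obtained in high dimension.

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

Let $\nu$ be a finite symmetric measure on the unit circle, and put $\gamma(k)=\int e^{\mathrm ik\omega}\,\mathrm d\nu(\omega)$. The matrix $\Gamma_T=[\gamma(t-s)]_{s,t=1}^T$ has smallest eigenvalue $\delta_T$. For a complex polynomial $P(z)=\sum_{k<T}w_kz^k$, write $\|P\|_\nu^2=\int|P|^2\mathrm d\nu=w^*\Gamma_Tw$. The Christoffel function is

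$$\lambda_T(z)=\min\{\|P\|_\nu^2:\ \deg P<T,\ P(z)=1\}.$$

It is nonincreasing in $T$ and at most $\gamma(0)$.

The Moreau envelope of a finite convex function $H$ is $H^\rho(x)=\min_y\{H(y)+|y-x|^2/(2\rho)\}$. It is convex and has a $1/\rho$-Lipschitz gradient. Moreover, $g=\nabla H^\rho(x)$ if and only if $g\in\partial H(x-\rho g)$.

### 2.2 Graph theory

The agents are the vertices of a digraph $\mathcal G$. A message crosses one edge per step. The integer $\Delta\geqslant1$ bounds the directed distance from any agent to any other. Shortest-path trees therefore allow agent 1 to broadcast a vector in $\Delta$ steps, and to receive a running sequence of network sums with delay $\Delta$.

### 2.3 Problem formulation

At each step $t=1,\dots,T$, agent $i$ chooses a point $x_i(t)$, observes

$$Y_i(t)=\nabla f_i(x_i(t))+\xi_i(t),$$

and sends messages to its out-neighbors. After step $T$ it outputs $\hat x_i$. Let $Y(t)$ and $\xi(t)$ be the averages of $Y_i(t)$ and $\xi_i(t)$ over $i$.

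**Assumption 1.** The digraph is strongly connected. Each transmitted vector is received with an additive error of mean square at most $S<\infty$. Message amplitudes are not limited.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and the minimizer of $F$ satisfies $|x^*|\leqslant R$. We write $\kappa=L/\mu$ and $F^*=F(x^*)$.

**Assumption 3.** The processes $\xi_i$ are exogenous: they do not depend on the queries and are independent of the algorithm's random choices. Their average satisfies $\mathrm E\langle\xi(s),\xi(t)\rangle=\gamma(t-s)$ for $1\leqslant s,t\leqslant T$.

**Remark 1.** As in [8], only the scalar autocovariance is prescribed. Every exogenous second-order stationary noise is covered. For mutually uncorrelated centered noises with a common spectrum $\nu_0$, we have $\nu=\nu_0/n$, so $\Phi$ is proportional to $1/n$.

The proposed algorithm follows a deterministic *schedule*. It consists of times $1\leqslant t_0<\dots<t_{2K}\leqslant T-2\Delta$, sets of times $I_k\subset(t_{k-1}+2\Delta,t_k]$, and real weights $w^k$ supported in $[1,t_k]$, such that

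$$\sum_tw^k_t=0,\qquad\sum_{t\in I_k}w^k_t=1,\qquad\sum_{t\in I_l}w^k_t=0\quad(l<k)\tag{3}$$

for $1\leqslant k\leqslant2K$. In addition, $w^0$ is supported in $[1,t_0]$, has sum 1, and satisfies $(w^0)^{\mathrm T}\Gamma_Tw^0=\lambda_{t_0}(1)$.

At the times in $I_k$, all agents query a probe point broadcast by agent 1. At all other times they query $0$. Agent 1 forms $D_k=\sum_tw_t^kY(t)$. Starting from $x^0=v^0=0$, with $q=\kappa^{-1/2}$, it computes

$$\begin{aligned}y^k&=\frac{x^{k-1}+qv^{k-1}}{1+q},&g^k&=D_0+\varepsilon_k(D_{2k-1}-D_{2k}),\\x^k&=y^k-g^k/L,&v^k&=(1-q)v^{k-1}+qy^k-qg^k/\mu.\end{aligned}\tag{4}$$

Here the $\varepsilon_k$ are independent fair signs. The probe points for $(I_{2k-1},I_{2k})$ are $(y^k,0)$ if $\varepsilon_k=1$ and $(0,y^k)$ otherwise. Finally, $x^K$ is broadcast as the output. The gaps of length $2\Delta$ leave time for all communication. Messages are multiplied by a large gain before transmission and divided by it on receipt.

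The recursion is Nesterov's method [12]. Estimating the gradient once at the origin and then tracking differences is an idea used in [13], and random test signals are a known remedy for exogenous noise [14]. The main design problem here is the schedule.

## 3 Minimax error analysis

**Definition 1.** The minimax error is

$$\mathcal E(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{costs, noise}}\ \max_i\mathrm E|\hat x_i-x^*|^2,$$

subject to Assumptions 1–3. Algorithms may be randomized and may know $\mathcal G,\mu,L,R,S,\nu$ and $T$.

The first two lemmas serve the upper bounds, and the next three serve the lower bound.

**Lemma 1.** Suppose that $(w^l)^{\mathrm T}\Gamma_Tw^l\leqslant s_k$ for $l\in\{2k-1,2k\}$ and $1\leqslant k\leqslant K$. Under Assumptions 1–3 and with a sufficiently large message gain, algorithm (4) satisfies

$$\mathrm EF(\hat x_i)-F^*\leqslant C\Big(LR^2e^{-qK}+\frac{\lambda_{t_0}(1)}\mu+\frac1L\sum_{k=1}^Ke^{-q(K-k)}s_k\Big).\tag{5}$$

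*Proof.* First suppose that the links are exact. Put $\zeta_k=\sum_tw^k_t\xi(t)$ and $\tilde F(x)=F(x)+\langle\zeta_0,x\rangle$. By (3),

$$g^k=\nabla\tilde F(y^k)+\varepsilon_k(\zeta_{2k-1}-\zeta_{2k}).$$

Condition on the entire noise path. Then $\tilde F$ and all $\zeta_k$ are fixed, and $\varepsilon_k$ is independent of the earlier iterates. Let $\tilde x$ minimize $\tilde F$, and put

$$V_k=\tilde F(x^k)-\tilde F(\tilde x)+\tfrac\mu2|v^k-\tilde x|^2.$$

Consider one step with the exact gradient $g=\nabla\tilde F(y)$, where $y=y^k$. The descent inequality gives $\tilde F(x^k)\leqslant\tilde F(y)-|g|^2/(2L)$. Expand $|v^k-\tilde x|^2$, using convexity of the squared norm and $q(v^{k-1}-y)=y-x^{k-1}$. The terms in $|g|^2$ cancel, and

$$\begin{aligned}V_k\leqslant{}&\tilde F(y)-\tilde F(\tilde x)+q\big[\langle g,\tilde x-y\rangle+\tfrac\mu2|y-\tilde x|^2\big]\\&+(1-q)\big[\langle g,x^{k-1}-y\rangle+\tfrac\mu2|v^{k-1}-\tilde x|^2\big]\leqslant(1-q)V_{k-1}.\end{aligned}$$

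Adding a centered error $e$ to $g$ raises the mean of each of the two parts of $V_k$ by at most $\mathrm E|e|^2/(2L)$. Hence $\mathrm EV_k\leqslant(1-q)\mathrm EV_{k-1}+4s_k/L$.

Strong convexity gives $\tilde F(\tilde x)\geqslant F^*-R|\zeta_0|-|\zeta_0|^2/(2\mu)$, so

$$V_0\leqslant2\big(\tilde F(0)-\tilde F(\tilde x)\big)\leqslant2LR^2+2|\zeta_0|^2/\mu.$$

Also,

$$F(x^K)-F^*\leqslant V_K+|\zeta_0||x^K-x^*|\leqslant V_K+|\zeta_0|^2/\mu+\tfrac12\big(F(x^K)-F^*\big).$$

Since $\mathrm E|\zeta_0|^2=\lambda_{t_0}(1)$, these inequalities prove (5) for exact links.

For fixed signs, the algorithm consists of finitely many linear operations and $L$-Lipschitz gradient evaluations. With message gain $A$, link errors therefore move the output by $O(1/A)$ in root mean square, uniformly over the admissible instances. Since $F(x+e)-F^*\leqslant2(F(x)-F^*)+L|e|^2$, inequality (5) follows for large $A$. ∎

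**Lemma 2.** Let $P=\sum_{k<t}w_kz^k$ satisfy $\sum_{k<b}|w_k|\geqslant\theta>0$. There are a real polynomial $Q=\sum_{k<t}h_kz^k$ and a set $I\subset\{0,\dots,b-1\}$ with $\sum_{k\in I}h_k=1$ and $\|Q\|_\nu^2\leqslant16\|P\|_\nu^2/\theta^2$.

*Proof.* For one of the four vectors $\pm\operatorname{Re}w$, $\pm\operatorname{Im}w$, the positive entries with $k<b$ sum to at least $\theta/4$. Divide that vector by this sum. As $\Gamma_t$ is real and symmetric, $w^*\Gamma_tw$ is the sum of the quadratic forms of $\operatorname{Re}w$ and $\operatorname{Im}w$. ∎

**Lemma 3.** Let $0<r<1$, $r^b\geqslant1/e$, $t+b\leqslant T'$ and $\Lambda=\min_{|z|=r}\lambda_{T'}(z)$. Every $P=\sum_{k<t}w_kz^k$ satisfies

$$\|P\|_\nu^2\geqslant e^{-4}b\Lambda\sum_{k<b}|w_k|^2.\tag{6}$$

Consequently, if $t\geqslant b$, the last $b$ entries of a Gaussian vector with covariance $\Gamma_t$ have conditional covariance at least $e^{-4}b\Lambda I$, given the earlier entries.

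*Proof.* Let $P_\omega(z)=P(z)\sum_{k<b}(ze^{-\mathrm i\omega})^k$. Its degree is less than $T'$, so

$$\|P_\omega\|_\nu^2\geqslant\Lambda|P_\omega(re^{\mathrm i\omega})|^2\geqslant\Lambda(b/e)^2|P(re^{\mathrm i\omega})|^2.$$

Averaging over $\omega$ gives $b\|P\|_\nu^2\geqslant\Lambda(b/e)^2\sum_k|w_k|^2r^{2k}$, which implies (6). For the last claim, reverse the order of the entries and minimize the left side of (6) over the $w_k$ with $k\geqslant b$. The minimum is the quadratic form of the conditional covariance. ∎

We now construct the hard costs. Smoothed maxima with hidden directions go back to [15, 16], and the functions $\psi_l$ below are related to the wall function of [17]. The feature needed here is that passing level $j$ requires *constant* correlation with a direction hidden in one known block of coordinates.

Let $\kappa\geqslant2500$ and $G>0$, and set

$$N=\Big\lfloor\frac{\sqrt\kappa}{50}\Big\rfloor,\quad M=3N,\quad\alpha=\frac G{4\mu M},\quad\rho=\frac\alpha{64M},\quad\eta=\frac1{200M}.$$

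Write $\mathbb R^d=U_1\oplus\dots\oplus U_M$, where each coordinate block has dimension $m$. In this construction, $x_l$ denotes the component of $x$ in $U_l$. Given unit vectors $u_l\in U_l$, define

$$\begin{aligned}\psi_l(x_l)&=\max\{\langle p,x_l\rangle:\ p\in U_l,\ |p|\leqslant1,\ |\langle p,u_l\rangle|\leqslant\eta\},\\h_k(x)&=\tfrac12|x_k|-\langle u_k,x_k\rangle+\sum_{l>k}\psi_l(x_l)-3k\rho,\\H&=\max_{k\leqslant M}h_k,\qquad F=GH^\rho+\tfrac\mu2|\cdot|^2.\end{aligned}\tag{7}$$

Obtain $H_j$ from $\max_{k\leqslant j}h_k$ by replacing $\psi_l(x_l)$ with $|x_l|$ for all $l>j$. Then $F_j=GH_j^\rho+\frac\mu2|\cdot|^2$ depends only on $u_1,\dots,u_j$.

**Lemma 4.** The function $F$ in (7) has the following properties.

(i) It is $\mu$-strongly convex with an $L$-Lipschitz gradient. Its minimizer satisfies $|x^*|\leqslant8\alpha\sqrt M$ and $\langle u_l,x^*_l\rangle\geqslant\alpha/16$ for all $l$.

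(ii) We have $\nabla F(x)=\nabla F_j(x)$ whenever

$$\langle u_j,x_j\rangle\leqslant\tfrac12|x_j|\qquad\text{and}\qquad|\langle u_l,x_l\rangle|\leqslant\eta|x_l|\quad(l>j).\tag{8}$$

(iii) The projection $s$ of $\nabla F_j(x)$ onto $U_j\cap x_j^\perp$ satisfies $|s|\leqslant3G/2$. The remainder $\nabla F_j(x)-s$ depends on $u_j$ only through $\langle u_j,x_j\rangle$.

*Proof.* (i) The Lipschitz constant of the gradient is at most $\mu+G/\rho=\mu(1+2304N^2)\leqslant L$. At $x=\alpha\sum_lu_l$ we have $H(x)\leqslant-\alpha/2+M\eta\alpha\leqslant-\alpha/4$. Thus $F^*\leqslant-G\alpha/4+\mu M\alpha^2/2=-G\alpha/8$.

Since $H(x)\geqslant-\langle u_l,x_l\rangle-3M\rho$, we have $H^\rho(x)\geqslant-\langle u_l,x_l\rangle-\alpha/16$. Therefore

$$\langle u_l,x_l^*\rangle\geqslant\frac\alpha{16}+\frac{\mu|x^*|^2}{2G}.$$

The average of the left side over $l$ is at most $|x^*|/\sqrt M$. Hence $|x^*|\leqslant2G/(\mu\sqrt M)=8\alpha\sqrt M$.

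(ii) Let $g=\nabla H_j^\rho(x)$ and $y=x-\rho g$. The function $H_j$ is a function of the first $j$ blocks plus $\sum_{l>j}|x_l|$. For $l>j$, the vectors $g_l$ and $y_l$ are therefore nonnegative multiples of $x_l$, with $|g_l|\leqslant1$ and $\langle g_l,y_l\rangle=|y_l|$. By (8), $g_l$ is feasible in the definition of $\psi_l$. Thus $\psi_l(y_l)=|y_l|$ and $g_l\in\partial\psi_l(y_l)$. It follows that $g$ is a subgradient of $\max_{k\leqslant j}h_k$ at $y$.

The function $H_j$ is $3/2$-Lipschitz in block $j$, so $|y_j-x_j|\leqslant3\rho/2$. By (8), $\frac12|y_j|-\langle u_j,y_j\rangle\geqslant-9\rho/4$. For $l>j$ we obtain

$$h_j(y)-h_l(y)\geqslant-\tfrac94\rho+(\tfrac12-\eta)|y_l|+3\rho>0.$$

Hence $g\in\partial H(y)$, that is, $g=\nabla H^\rho(x)$.

(iii) The bound follows from $|g_j|\leqslant3/2$, since $\mu x$ has zero projection onto $U_j\cap x_j^\perp$. Two unit vectors of $U_j$ with the same inner product with $x_j$ are related by an orthogonal map $O$ acting only on $U_j\cap x_j^\perp$. Replacing $u_j$ by $Ou_j$ replaces $\nabla F_j(x)$ by $O\nabla F_j(x)$, which changes only $s$. ∎

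Call the times $(j-1)b+1,\dots,jb$ *period* $j$. The next lemma says that an algorithm cannot overtake a noise that covers block $U_j$ during period $j$.

**Lemma 5.** Suppose that the scalar coordinates of $\xi_1,\dots,\xi_n$ are independent Gaussian processes. For each $j\leqslant2N$, suppose that every coordinate in $U_j$ has conditional covariance at least $(nb\Lambda_0/m)I$ in period $j$, given its values in periods $1,\dots,j-1$. Let $G^2\leqslant\Lambda_0/144$, and let $f_i=F$ for all $i$, with the $u_l$ independent and uniformly distributed.

If $m$ is large enough in terms of $n,N,b$, then the output $\hat x$ of any algorithm with $2Nb$ steps satisfies $|\hat x-x^*|\geqslant\alpha\sqrt N/64$ with probability at least $1/2$.

*Proof.* We allow a centralized algorithm that sees all observations, and we fix its random choices. Consider the *surrogate run*, in which queries in period $j$ are answered with $\nabla F_j$ plus noise. We show that, with probability tending to 1 as $m\to\infty$, every query in period $j$ satisfies (8), for every $j$. By Lemma 4(ii), the actual and surrogate runs then coincide. All estimates below are uniform over algorithms.

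*Later directions.* Up to the end of period $j$, the surrogate run is independent of $u_l$ for $l>j$. By Chebyshev's inequality, a given query violates $|\langle u_l,x_l\rangle|\leqslant\eta|x_l|$ with probability at most $1/(m\eta^2)$. The same holds for the output when $l>2N$. The number of these events does not depend on $m$.

*The current direction.* Let $A_j$ be the event that some query in period $j$ has $\langle u_j,x_j\rangle>|x_j|/2$. Condition on $u_1,\dots,u_{j-1}$, on the noise in periods $1,\dots,j-1$, and on all noise coordinates outside $U_j$. The vector $u_j$ remains uniform.

Define a *null run* by deleting the component $s$ of Lemma 4(iii) from every answer in period $j$. For fixed noise, this run sees $u_j$ only through $nb$ adaptively chosen inner products. Orthonormalize the $U_j$-components of its queries in order, adding arbitrary vectors in case of dependence, to obtain $e_1,\dots,e_{nb}$. Given the first $k$ numbers $\langle u_j,e_i\rangle$, the rest of $u_j$ is uniform on a sphere orthogonal to $e_1,\dots,e_k$. By induction, $(\langle u_j,e_i\rangle)_{i\leqslant nb}$ has the same law as for fixed orthonormal vectors.

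On $A_j$, this vector has norm greater than $1/2$. Take a $1/2$-net of the unit sphere of $\mathbb R^{nb}$ with at most $5^{nb}$ points. The spherical cap bound $\Pr(\langle u_j,e\rangle>\theta)\leqslant e^{-m\theta^2/2}$ for unit $e$ [18], applied with $\theta=1/4$, gives

$$\Pr\nolimits_{\rm null}(A_j)\leqslant5^{nb}e^{-m/32}.\tag{9}$$

Now fix $u_j$ as well. In period $j$, each noise coordinate in $U_j$ is a fixed mean plus $Bw$. Here $w$ is standard Gaussian, and $B$ is lower triangular with $\|B^{-1}\|^2\leqslant m/(nb\Lambda_0)$. The surrogate run driven by $w$ is the null run driven by $w+\chi$, where $\chi=B^{-1}s$ coordinatewise. The shift $\chi$ is predictable, because each query depends only on earlier answers. Summing over agents, coordinates and times gives

$$\sum\chi^2\leqslant\frac m{nb\Lambda_0}\cdot nb\cdot\frac{9G^2}4\leqslant\frac m{64}.$$

The likelihood ratio is $Z=\exp(\sum\chi w-\frac12\sum\chi^2)$. Since $\exp(2\sum\chi w-2\sum\chi^2)$ has mean 1 in the null run, $\mathrm E_{\rm null}Z^2\leqslant e^{m/64}$. The Cauchy–Schwarz inequality and (9) give $\Pr(A_j)^2\leqslant5^{nb}e^{-m/64}$ in the surrogate run, which tends to zero.

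*The output.* Let $\Pi$ project onto the span of the $u_l$ with $l>2N$. Outside the events above, $|\Pi\hat x|\leqslant\eta|\hat x|$. Lemma 4(i) then gives

$$|\hat x-x^*|\geqslant|\Pi x^*|-|\Pi\hat x|\geqslant\frac{\alpha\sqrt N}{16}-\eta\big(8\alpha\sqrt M+|\hat x-x^*|\big).$$

Since $8\eta\sqrt M\leqslant1/32$, the claim follows. ∎

**Theorem 1.** Under Assumptions 1–3, for every $\nu$ and every $T\geqslant\sqrt\kappa$,

$$\mathcal E(T)\geqslant c\min\{R^2,\ \Phi(200T)/\mu^2\}.\tag{10}$$

The bound holds even with identical costs, exact links, and centered strictly stationary noise whose law does not depend on the costs. If the noise is further required to be Gaussian with independent identically distributed coordinate processes, (10) holds with the coefficient $1/\sqrt\kappa$ in (2) replaced by $1/\kappa$.

*Proof.* Put $T'=200T$, $r=e^{-\sqrt\kappa/T'}$ and $\Lambda=\min_{|z|=r}\lambda_{T'}(z)$. It suffices to treat the two terms of $\Phi(T')$ separately, and each only when it is positive.

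*Step 1: the first term.* Take $d=1$ and $f_i(x)=\frac\mu2(x\mp\theta)^2$, where $\theta^2=\min\{R^2,\lambda_T(1)/(4\mu^2)\}$. Let the agents have independent stationary Gaussian noises with covariance $n\gamma$. Whatever the queries, the data amount to $n$ independent samples of $\mathcal N(\mp\mu\theta\mathbf 1,n\Gamma_T)$.

Since $\lambda_T(1)>0$, the vector $\mathbf 1$ lies in the range of $\Gamma_T$, and the pseudoinverse satisfies $\mathbf 1^{\mathrm T}\Gamma_T^+\mathbf 1=1/\lambda_T(1)$. The two laws have Kullback–Leibler divergence $2\mu^2\theta^2/\lambda_T(1)\leqslant1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\mathcal E(T)\geqslant\theta^2/4$, which suffices because $\lambda_T(1)\geqslant\lambda_{T'}(1)$.

The maximum principle, applied to the reversed polynomial, gives $|P(1)|\leqslant r^{-T'}\max_{|z|=r}|P(z)|$ when $\deg P<T'$. Hence $\Lambda\leqslant e^{2\sqrt\kappa}\lambda_{T'}(1)$, and the theorem is proved for $\kappa<2500$.

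From now on let $\kappa\geqslant2500$ and $b=\lceil T/N\rceil$. Then $b\leqslant2T/N\leqslant T'/\sqrt\kappa$ and $(2N+1)b\leqslant T'$. Lemma 3 therefore applies to every $t\leqslant2Nb$.

*Step 2: a noise that travels through the blocks.* By (6) and induction on the number of periods, $\Gamma_{(N+1)b}$ is positive definite. Under this covariance, consider the Gaussian conditional law of the last period given the first $N$. It defines a stationary Markov chain of order $N$, whose terms are periods. We obtain a centered Gaussian sequence $X(t)$, $t\in\mathbb Z$, in which any $N+1$ consecutive periods have covariance $\Gamma_{(N+1)b}$. In particular, $\mathrm EX(s)X(t)=\gamma(t-s)$ for $|t-s|<T$.

By the Markov property and Lemma 3, the innovation of each period has covariance at least $e^{-4}b\Lambda I$. In the Wold decomposition of this vector sequence, let $X^{(l)}$ collect the contributions of the innovations of periods $j\equiv l\pmod M$. Assign any deterministic part to $X^{(1)}$. Then $X=\sum_{l=1}^MX^{(l)}$, the summands are independent, and the law of each is invariant under a shift by $Mb$.

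Let the coordinates of $\xi_i^0$ in $U_l$ be copies of $\sqrt{n/m}\,X^{(l)}$, independent over all agents and coordinates. The average of the $\xi_i^0$ has the scalar autocovariance of $X$. The noise $\xi^0$ satisfies the hypothesis of Lemma 5 with $\Lambda_0=e^{-4}\Lambda$.

*Step 3: stationarity.* Let $\varphi$ be independent and uniform on $\{0,\dots,Mb-1\}$, and put $\xi_i(t)=\xi_i^0(t+\varphi)$. This noise is strictly stationary and satisfies Assumption 3. With probability $1/3$ we have $\varphi<Nb$, and then $\varphi+T\leqslant2Nb$. For each such $\varphi$, an algorithm facing $\xi$ is an algorithm facing $\xi^0$ that first waits $\varphi$ steps.

Choose $G^2=\min\{\Lambda_0/144,\ M\mu^2R^2/4\}$. Lemma 4(i) gives $|x^*|\leqslant R$. By Lemma 5, the error averaged over the $u_l$ is at least

$$\frac16\cdot\frac{\alpha^2N}{64^2}\geqslant\frac{cG^2}{\mu^2N}\geqslant c\min\Big\{R^2,\frac{\Lambda_0}{\mu^2\sqrt\kappa}\Big\}.\tag{11}$$

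Some fixed choice of the $u_l$ does at least as badly. This proves (10).

*Step 4: Gaussian noise.* Instead, give every coordinate of every agent an independent stationary Gaussian noise with covariance $n\gamma/(Mm)$. By Lemma 3, Lemma 5 applies with $\Lambda_0=e^{-4}\Lambda/M$ and no shift. Now (11) gives the last assertion. ∎

The filter that attains $\lambda_T(z)$ may use the whole past to predict the noise. Earlier probes corrupt that past with unknown gradients. The next proof shows that the schedule can absorb this interference at a logarithmic cost.

**Theorem 2.** Under Assumptions 1–3, suppose that $\delta_T>0$, and put

$$\ell=\Big\lceil1+\ln\frac{\kappa T(\gamma(0)+\mu^2R^2)}{\delta_T}\Big\rceil,\qquad\tau=\Big\lfloor\frac T{400\ell^3}\Big\rfloor.$$

If $\tau\geqslant\Delta\sqrt\kappa$, then algorithm (4), with a suitable schedule, gives

$$\mathcal E(T)\leqslant C\,\Phi(\tau)/\mu^2.\tag{12}$$

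*Proof.* Write $\delta=\delta_T$, $r=e^{-\sqrt\kappa/\tau}$ and $\Lambda=\min_{|z|=r}\lambda_\tau(z)$.

*Step 1: a filter with short delay.* Let $P=\sum_{k<\tau}w_kz^k$ attain $\Lambda$. Then

$$\sum_k|w_k|r^k\geqslant1,\qquad\sum_k|w_k|\leqslant(\tau\Lambda/\delta)^{1/2}\leqslant e^{\ell/2}.$$

For $b=\lceil2\ell\tau/\sqrt\kappa\rceil$, the terms with $k\geqslant b$ contribute less than $1/2$ to the first sum. Lemma 2 therefore provides a real filter $(h_k)_{k<\tau}$ and a set $I\subset[0,b)$ with $\sum_Ih_k=1$ and $h^{\mathrm T}\Gamma_\tau h\leqslant v:=64\Lambda$.

Put $K=\lceil\ell\sqrt\kappa\rceil$ and $n_j=\tau+j(b+2\Delta)$ for $0\leqslant j\leqslant30\ell K$. Since $b+2\Delta\leqslant5\ell\tau/\sqrt\kappa$, all these times satisfy $n_j+2\Delta\leqslant303\ell^3\tau\leqslant T$. Call $(n_{j-1},n_j]$ *frame* $j$. Let $p_j$ be the indicator vector of $\{n_j-k:k\in I\}$, which is a subset of $(n_{j-1}+2\Delta,n_j]$.

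*Step 2: selecting frames.* Keep a list of vectors, initially $\{\mathbf 1\}$, and examine the frames in order. Accept frame $j$ if there is a real vector $w$, supported in $[1,n_j]$ and orthogonal to the list, such that

$$\langle w,p_j\rangle=1,\qquad w^{\mathrm T}\Gamma_Tw\leqslant2v.$$

On acceptance, add $p_j$ to the list. With $t_0=\tau$, the accepted frames and their vectors $w$ form a schedule satisfying (3).

*Step 3: at least $2K$ frames are accepted.* We use a determinant-doubling argument of the kind found in [19]. Let $W$ be the inverse of the lower triangular Cholesky factor of $\Gamma_T$. Let $[p]_j$ denote the first $n_j$ entries of $Wp$. After frame $j$ has been examined, let $J_j$ be the Gram matrix of the vectors $[p]_j$, with $p$ in the list. Then $\det J_0=1/\lambda_\tau(1)\geqslant1/\gamma(0)$.

Consider the list just before frame $j$. Let the columns of $X$ be the restrictions to this frame of the vectors $Wp$, with $p$ in the list. The vector $Wp_j$ vanishes before the frame; let $y$ be its restriction to the frame. Applying Cauchy–Schwarz to the filter $h$, placed backward from time $n_j$, gives $|y|^2\geqslant1/v$.

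The smallest value of $w^{\mathrm T}\Gamma_Tw$ under the linear constraints of Step 2 is $1/\sigma_j^2$, where $\sigma_j$ is the distance from $[p_j]_j$ to the span of the listed vectors $[p]_j$. Writing $J=J_{j-1}$, we have

$$\sigma_j^2=\min_a\{a^{\mathrm T}Ja+|y-Xa|^2\}=y^{\mathrm T}(I+XJ^{-1}X^{\mathrm T})^{-1}y\geqslant\frac1v\cdot\frac{\det J}{\det(J+X^{\mathrm T}X)}.$$

The inequality holds because all eigenvalues of $I+XJ^{-1}X^{\mathrm T}$ are at least 1, so the largest is at most their product.

If the frame is rejected, then $\sigma_j^2<1/(2v)$, and $\det J_j=\det(J+X^{\mathrm T}X)\geqslant2\det J$. If it is accepted, then $\det J_j=\sigma_j^2\det(J+X^{\mathrm T}X)\geqslant\det J/(2v)$. In particular, all the $J_j$ are invertible.

Let $A$ frames be accepted and $B$ rejected in total. Each listed vector has $|Wp|^2\leqslant T/\delta$, so Hadamard's inequality gives

$$\gamma(0)^{-1}2^B(2v)^{-A}\leqslant(T/\delta)^{A+1}.$$

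As $2v\leqslant128\gamma(0)$, we obtain $2^B\leqslant(128e^\ell)^{A+1}$, and hence $B\leqslant9\ell(A+1)$. Thus $30\ell K=A+B\leqslant10\ell(A+1)$, and $A\geqslant2K$.

*Step 4: the error.* Apply Lemma 1 to the first $2K$ accepted frames, with $s_k=128\Lambda$. The first term of (5) is at most $\delta/(\mu T)\leqslant\lambda_\tau(1)/\mu$. The last is at most $C\Lambda\sqrt\kappa/L=C\Lambda/(\mu\sqrt\kappa)$. Hence $\mathrm EF(\hat x_i)-F^*\leqslant C\Phi(\tau)/\mu$, and strong convexity gives (12). ∎

When good filters of short length exist, the logarithms can be avoided.

**Theorem 3.** Under Assumptions 1–3, suppose that $\beta\geqslant0$ and

$$\min_{|z|=1}\lambda_h(z)\leqslant Bh^{-1-\beta}\quad\text{for all }h\geqslant1.\tag{13}$$

For every $T$ there is an algorithm with

$$\frac\mu2\mathrm E|\hat x_i-x^*|^2\leqslant\mathrm EF(\hat x_i)-F^*\leqslant C_\beta\Big(LR^2e^{-T/(80\Delta\sqrt\kappa)}+\frac{\lambda_{\lceil T/2\rceil}(1)}\mu+\frac{B\kappa^{\beta/2}}{\mu T^{1+\beta}}\Big).\tag{14}$$

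Every spectrum satisfies (13) with $\beta=0$ and $B=\gamma(0)$.

*Proof.* The polynomial $h^{-1}\sum_{k<h}(ze^{-\mathrm i\omega})^k$ equals 1 at $e^{\mathrm i\omega}$. Its squared norm has average $\gamma(0)/h$ over $\omega$. This proves the last assertion.

By (13) and Lemma 2, there is a real filter of length $h$ whose entries on some set sum to 1 and whose squared norm is at most $16Bh^{-1-\beta}$. In a frame of length $2\Delta+2h$, apply it to the last $h$ steps, probing on that set. Subtract the same filter applied to the preceding $h$ steps. Disjoint frames of this kind satisfy (3), with $w^{\mathrm T}\Gamma_Tw\leqslant64Bh^{-1-\beta}$.

Let $Q=\lceil\sqrt\kappa\rceil$ and $J=\lfloor T/(40Q\Delta)\rfloor$. If $J=0$, the output $0$ satisfies (14). Otherwise take $t_0=\lceil T/2\rceil$ and run $J$ epochs of $Q$ iterations each. In the $j$-th epoch from the end, use $h=\lceil T/(32Qj^2)\rceil$. The frames and the final communication take at most $T/4+10QJ\Delta\leqslant T/2$ steps.

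In (5), $e^{-qK}\leqslant e^{-J}\leqslant e^{1-T/(80\Delta\sqrt\kappa)}$. The last term is at most

$$\frac{64BQ}L\sum_{j\geqslant1}e^{-(j-1)}\Big(\frac{32Qj^2}T\Big)^{1+\beta}\leqslant\frac{C_\beta B\kappa^{\beta/2}}{\mu T^{1+\beta}}.\qquad∎$$

**Remark 2.** If $\delta_T$ decays at most polynomially, then $\ell=O(\log T)$ for fixed problem data, and the condition on $\tau$ holds for all large $T$. Theorems 1 and 2 then agree up to a factor $O(\log^3T)$ in time. This includes every spectrum with a white component, however weak, and with an otherwise arbitrary structure.

**Remark 3.** Two comparisons with earlier results follow.

(1) The bound in [1] has a floor proportional to the noise power. In the present model, $\mathcal E(T)\to0$ if and only if $\nu$ has no atom at frequency zero. Indeed, $\lambda_T(1)$ is at least the mass of that atom, and tends to it by dominated convergence with $P=T^{-1}\sum_{k<T}z^k$. Theorems 1 and 3 give the equivalence.

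(2) If the spectral density is at most $\sigma^2$, then (14) gives $\mathcal E(T)\leqslant C\kappa R^2e^{-T/(80\Delta\sqrt\kappa)}+C\sigma^2/(\mu^2T)$. This is the accelerated rate of [3] on the network time scale of [4]. No independence, martingale or mixing property of the noise is used.

## 4 Applications to power-law spectra and average consensus

Suppose that $\nu$ has a density bounded above and below by positive multiples of

$$\prod_{j=1}^p|e^{\mathrm i\omega}-e^{\mathrm i\omega_j}|^{a_j},\qquad a_j>-1,\tag{15}$$

with distinct frequencies $\omega_j$. This class includes stationary ARMA and FARIMA spectra. Let $a$ be the exponent at frequency zero, with $a=0$ if there is none, and let $\beta=\max\{0,a_1,\dots,a_p\}$.

**Theorem 4.** Under Assumptions 1–3 and (15), for all sufficiently large $T$,

$$\mathcal E(T)\asymp\frac1{\mu^2}\Big(\frac1{T^{1+a}}+\frac{\kappa^{\beta/2}}{T^{1+\beta}}\Big),\tag{16}$$

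with implied constants depending only on $\nu$. More precisely, let $\Psi$ denote the right side. For all $T\geqslant\sqrt\kappa$,

$$c_\nu\min\{R^2,\Psi\}\leqslant\mathcal E(T)\leqslant C_\nu\big(\Psi+\kappa R^2e^{-T/(80\Delta\sqrt\kappa)}\big).$$

*Proof.* Constants in this proof depend on $\nu$. Let $\omega_0$ be any frequency, with exponent $a_0$. Fix an integer $s>(1+\beta)/2$, put $g=\lceil h/s\rceil$, and take

$$P(z)=\Big(g^{-1}\sum_{k<g}(ze^{-\mathrm i\omega_0})^k\Big)^s.$$

Then $\deg P<h$ and $|P(e^{\mathrm i\omega})|\leqslant\min\{1,\pi/(g|\omega-\omega_0|)\}^s$ for $|\omega-\omega_0|\leqslant\pi$. Integration gives $\lambda_h(e^{\mathrm i\omega_0})\leqslant Ch^{-1-a_0}$. Use this at frequency zero and at a frequency with exponent $\beta$. Theorem 3 gives the upper bound.

For the lower bound, let $\Theta(z)=\prod_j(1-ze^{-\mathrm i\omega_j})^{a_j/2}$, which lies in the Hardy space $H^2$. Cauchy–Schwarz on the Taylor coefficients of $P\Theta$ gives

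$$|P(z)|^2\leqslant\frac{C\|P\|_\nu^2}{(1-|z|)|\Theta(z)|^2},\qquad|z|<1.\tag{17}$$

Since the $\omega_j$ are distinct, $|\Theta(z)|^2\geqslant c(1-|z|)^\beta$. The second term of $\Phi(200T)$ is therefore at least $c\kappa^{\beta/2}T^{-1-\beta}$.

It remains to show $\lambda_T(1)\geqslant cT^{-1-a}$, which is classical [11]; we include a short proof. By monotonicity, we may assume that $T$ is large. For $\deg P<T$ and $|z-1|=1/T$,

$$|P(z)|\leqslant C\|P\|_\nu T^{a/2}\big|1-|z|\big|^{-1/2}.$$

Inside the unit disc this is (17). Outside it, apply (17) at $1/\bar z$ to the reversed polynomial, which has the same norm, and use $|z|^T\leqslant e$. The mean of $|1-|z||^{-1/2}$ on this small circle is $O(\sqrt T)$. The mean value property gives $|P(1)|\leqslant C\|P\|_\nu T^{(1+a)/2}$. Theorem 1 completes the proof. ∎

**Theorem 5.** Retain Assumptions 1 and 3 and (15). Let the $f_i$ be convex with $L$-Lipschitz gradients, and let $F$ have a minimizer of norm at most $R$. For fixed $L,R,\mathcal G,\nu$ and $T\to\infty$, the minimax value of $\max_i\mathrm EF(\hat x_i)-F^*$, in the sense of Definition 1, has exact order

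$$T^{-(1+a)/2}+T^{-2(1+\beta)/(4+\beta)}.\tag{18}$$

*Proof.* Take $\mu$ equal to (18). Then $\Psi\asymp1$, and $\sqrt\kappa=O(T^{(1+\beta)/(4+\beta)})$. The strongly convex instances of Theorem 4 are admissible and have error $\mathrm EF(\hat x_i)-F^*\geqslant\frac\mu2\mathrm E|\hat x_i-x^*|^2\geqslant c\mu$.

Conversely, add $\mu|x|^2/2$ to each cost. The new minimizer has norm at most $R$, and the regularization costs at most $\mu R^2/2$. By (14), with $L+\mu$ in place of $L$, the remaining error is $O(\mu)$, because the exponential term decays faster than any power of $T$. ∎

**Remark 4.** Average consensus on noisily measured values $r_i$ corresponds to $f_i(x)=|x-r_i|^2/2$. The output $-D_0$ and Step 1 of Theorem 1 place its minimax error between $c\min\{R^2,\lambda_T(1)\}$ and $\lambda_{T-2\Delta}(1)$, for $T>2\Delta$. The second term of (2) thus measures how much harder the DOP is than average consensus.

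## 5 Examples

Table 1 evaluates (16) and (18) for four spectra, with $z=e^{\mathrm i\omega}$.

**Table 1** Orders of the minimax error for large $T$

| Spectral density | Mean estimation | $\mu^2\mathcal E(T)$ | Convex costs |
|---|---|---|---|
| $1$ | $T^{-1}$ | $T^{-1}$ | $T^{-1/2}$ |
| $\lvert1-z\rvert^{a}$, $-1<a<0$ | $T^{-1-a}$ | $T^{-1-a}$ | $T^{-(1+a)/2}$ |
| $\lvert1-z\rvert^2$ | $T^{-3}$ | $\kappa T^{-3}$ | $T^{-1}$ |
| $\lvert1-z\rvert^2\lvert1+z\rvert^4$ | $T^{-3}$ | $T^{-3}+\kappa^2T^{-5}$ | $T^{-5/4}$ |

The second row is long-memory noise. It shows that the exponent in [8] is optimal and can be attained with a constant independent of $\kappa$.

The third row is differenced white noise. Its cancellations give the rate $T^{-3}$ for estimating a mean, but every optimization algorithm loses a factor of order $\kappa$. By Theorem 1, it loses at least a factor of order $\sqrt\kappa$ even when the noise is Gaussian with independent identically distributed coordinates.

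The fourth row behaves like the third near frequency zero, yet its leading term is free of $\kappa$. The probes exploit the deeper zero at frequency $\pi$. The accuracy of optimization therefore cannot be read from the low-frequency part of the spectrum alone.

## 6 Conclusion

The minimax error of the DOP under additive second-order stationary noise has been bounded above and below by the same expression (2) in the Christoffel function. For large $T$, the bounds agree up to a polylogarithmic rescaling of time when the covariance is polynomially conditioned, and up to constants for power-law spectra.

Three questions remain open. We do not know whether the logarithms in Theorem 2 are necessary, or what the sharp bound is for nearly singular covariances. If the noise is required to be Gaussian, a factor $\sqrt\kappa$ separates our bounds on the second term.
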